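# THE EXACT SIZE OF WEIGHTED COMPOUND EMPIRICAL PROCESSES ON VAPNIK–CHERVONENKIS CLASSES

Claude

*Autonomous unpublished manuscript*

*SUMMARY.* A majorizing measure theorem with asymptotic constant one is proved for white noise indexed by a Vapnik–Chervonenkis class of sets, under an arbitrary finite control measure. For fixed VC dimension, an explicit functional of the overlaps of the sets is asymptotically equal to the expected supremum whenever the latter is large compared with the largest standard deviation. For bounded jumps and an otherwise arbitrary distribution, this determines the almost sure size of the standardized compound empirical process up to $o((\log n)^{1/2})$, provided that the variances are truncated from below at a level of larger order than $(\log n)/n$. The least favourable constant is a combinatorial invariant of the class. It equals $(2\lfloor d/2\rfloor)^{1/2}$ for orthants and $(2d)^{1/2}$ for rectangles in dimension $d$. An application to regression function estimation is included.

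*AMS subject classification :* 60G15, 60F15, 62G08.
*Key words and phrases :* Compound empirical process, majorizing measure, Vapnik–Chervonenkis class, exact constant, nonparametric regression.

## 1. Introduction

For i.i.d. pairs $(X_i,Y_i)$ the compound empirical process assigns to a set $C$ the centred and normalized sum $U_n^*\{C\}$ of those $Y_i$ for which $X_i\in C$. Einmahl and Ruymgaart (1986), for short ER (1986), showed that it should be weighted by the measure $V\{C\}=EY^2 1_C(X)$. They assumed that $Y$ is bounded and that $V$ and the law of $X$ have densities on the unit cube which are bounded away from zero and infinity. They then proved that $|U_n^*|/(V\log n)^{1/2}$ eventually stays below some constant, uniformly over the orthants with $V\ge(\varepsilon\log n)/n$. Here we ask how large the standardized process actually is when nothing is assumed about the law of $X$.

Exact constants are known under regularity conditions; see Stute (1984) for rectangles and Alexander (1987) for Vapnik–Chervonenkis (VC) classes. Those conditions make the supremum behave like a maximum over nearly disjoint sets. Without them, the bounds of Alexander (1987) and Giné and Koltchinskii (2006) need not be attained. Even for the Gaussian limit the best general answer, the majorizing measure theorem of Fernique and Talagrand (see Talagrand, 1987), leaves a constant factor undetermined. Exact answers for strongly correlated fields are known in special models, such as that of Derrida (1985) and its extension by Bolthausen and Kistler (2006), which have a prescribed tree or product structure.

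We show that finite VC dimension is enough to remove the factor. If $W$ is white noise with control measure $V$, then
$$E\sup_{C}W\{C\}\ \sim\ \sup_\pi\sum_C\pi(C)\int_0^\infty-\log\Big(\sum_D\pi(D)\,e^{-\beta^2V\{C\setminus D\}/2}\Big)\frac{d\beta}{\beta^2},\qquad\ldots\ (1.1)$$
where $\pi$ runs through the finitely supported probability measures on the class. The equivalence holds as the left side divided by $\sup_C V^{1/2}\{C\}$ tends to infinity. It is uniform over all finite measures and all classes of a given VC dimension, and it fails if the dimension is unrestricted.

A non-asymptotic form of (1.1) is proved in Section 2. The upper bound uses a chaining argument which removes only a small fraction of an indicator function at each step. The lower bound uses the Gaussian channel. Information-theoretic proofs of Talagrand's lower bound, up to a constant factor, have been given by Liu (2025) and Zadik (2026), whom we cite from memory, and the integration over the signal strength below comes from that line of work. In both bounds the constant one is obtained because the traces of a VC class on one of its own members have very little entropy.

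Section 3 gives strong convergence for bounded jumps, Section 4 the least favourable distribution, and Section 5 an application to regression. We obtain the exact constant for variances of larger order than $(\log n)/n$. At the boundary order $(\log n)/n$, which ER (1986) also admit, our results give only a bound.

## 2. Basic inequalities and assumptions

Throughout, $\mathcal C$ is a countable class of measurable subsets of a measurable space, of VC dimension at most $v$, where $v\ge1$. Orthants and half-open rectangles will have rational corners; this does not alter the weighted suprema considered below. The letter $K$ denotes a generic finite constant, which in this section is absolute.

Let $V$ be a finite measure and $\|\cdot\|$ the norm of $L^2(V)$. Let $W$ be the centred Gaussian process on $L^2(V)$ with $EW(f)W(g)=\int fg\,dV$, and write $W\{C\}=W(1_C)$. For a finitely supported probability measure $\pi$ on $\mathcal C$ define
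$$L_\pi(\beta,C)=-\log\sum_D\pi(D)e^{-\beta^2V\{C\setminus D\}/2},\qquad \gamma_\pi(C)=\int_0^\infty L_\pi(\beta,C)\frac{d\beta}{\beta^2}.\qquad\ldots\ (2.1)$$
The function $L_\pi$ is non-decreasing in $\beta$ and lies between $0$ and $\beta^2V\{C\}/2$. The two quantities to be compared are
$$G(\mathcal C)=E\sup_{C\in\mathcal C}W\{C\},\qquad \Gamma(\mathcal C)=\sup_\pi\sum_C\pi(C)\gamma_\pi(C).\qquad\ldots\ (2.2)$$

**Theorem 2.1 :** *Sharp majorizing measure inequalities. Suppose that $V\{C\}\le a$ for all $C\in\mathcal C$, and let $0<\varepsilon\le\frac12$. For every $\pi$ we have*
$$E\sup_{C\in\mathcal C}\Big(W\{C\}-\frac{\gamma_\pi(C)}{1-\varepsilon}\Big)\le Kv\varepsilon^{-2}a^{1/2},\qquad\ldots\ (2.3)$$
$$G(\mathcal C)\ge(1-\varepsilon)\sum_C\pi(C)\gamma_\pi(C)-Kv\varepsilon^{-1}a^{1/2}.\qquad\ldots\ (2.4)$$
*Moreover,*
$$|G(\mathcal C)-\Gamma(\mathcal C)|\le\varepsilon\,\Gamma(\mathcal C)+Kv\varepsilon^{-2}a^{1/2}.\qquad\ldots\ (2.5)$$

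We shall use Dudley's entropy bound and the Gaussian concentration inequality
$$E\exp(\max_f W(f))\le\exp\big(E\max_f W(f)+\tfrac12\max_f\|f\|^2\big);$$
see Giné and Nickl (2016, Chapter 2). Write $N(\mathcal F,u)$ for the number of balls of radius $u$ in $L^2(V)$ needed to cover $\mathcal F$. By Haussler (1995), if $V\{D\}\le a$, then
$$N(\{1_{C\cap D}:C\in\mathcal C\},u)\le(Ka^{1/2}/u)^{Kv},\qquad0<u\le a^{1/2}.\qquad\ldots\ (2.6)$$

**Lemma 2.1 :** *Let $b\ge2$ and $p\ge1$. Let $\mathcal F$ be a finite set of functions of norm at most $b$, with $N(\mathcal F,u)\le(b/u)^p$ for $0<u\le1$. Then*
$$\log E\exp\max_{f\in\mathcal F}\big(W(f)-\tfrac12\|f\|^2\big)\le Kp\log b.\qquad\ldots\ (2.7)$$

*Proof :* Split $\mathcal F$ into at most $b^{2p}$ groups of diameter at most $2/b$. If $\sigma$ is the largest norm in a group, every member satisfies $\|f\|^2\ge\sigma^2-4$. By Dudley's bound, the expected maximum of $W$ over the group is at most
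$$K\int_0^{2/b}(p\log(2b/u))^{1/2}du\le Kp^{1/2}.$$
By concentration, the group contributes at most $\exp(Kp^{1/2}+2)$ to the expectation in (2.7). Sum over the groups. Q.E.D.

In particular, let $\mathcal C$ be finite, let $S\subset D$ be fixed sets with $V\{D\}\le a$, and let $\theta>0$. Then (2.6), (2.7) and Jensen's inequality give
$$E\max_{C\in\mathcal C}\Big(\theta W(1_{C\cap D}-1_S)-\tfrac12\theta^2\|1_{C\cap D}-1_S\|^2\Big)\le Kv\log(2+\theta^2a).\qquad\ldots\ (2.8)$$

*Proof of Theorem 2.1 :* By monotone convergence we may assume that $\mathcal C$ is finite. Put $q=1-\varepsilon$. Steps 1 and 2 prove (2.3), and Steps 3 to 5 prove (2.4).

*Step 1.* Let $\beta_j=a^{-1/2}q^{-j}$ for $j\ge0$. For $D\in\mathcal C$ let $\mathcal F_j(D)$ consist of the functions
$$\beta_j\,1_{C\cap D}\prod_{i<j}(1-\varepsilon1_{D_i}),\qquad C,D_0,\ldots,D_{j-1}\in\mathcal C,$$
and put
$$\chi_j(D)=\max_{f\in\mathcal F_j(D)}\big(W(f)-\tfrac12\|f\|^2\big),\qquad\zeta_j=\log\sum_D\pi(D)e^{\chi_j(D)}.$$
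Replacing one of the $j+1$ free sets changes such a function, in norm, by at most $\beta_j$ times the distance between the two traces on $D$. By (2.6), Lemma 2.1 therefore applies with $p=Kv(j+1)$ and $b=K(j+1)q^{-j}$. It gives $\log Ee^{\chi_j(D)}\le Kv(j+1)^2$, whence
$$E\zeta_j\le Kv(j+1)^2,\qquad E\max_D\chi_j(D)\le\log\#\mathcal C+Kv(j+1)^2.\qquad\ldots\ (2.9)$$

Fix a realization of $W$ and a set $C\in\mathcal C$. Let $D_j$ minimize $\chi_j(D)+\frac12\beta_{j+1}^2V\{C\setminus D\}$ over $D\in\mathcal C$, and call the minimum $\mu_j$. Then $e^{\chi_j(D)}\ge e^{\mu_j}e^{-\beta_{j+1}^2V\{C\setminus D\}/2}$ for all $D$. Averaging with respect to $\pi$ yields
$$\chi_j(D_j)+\tfrac12\beta_{j+1}^2V\{C\setminus D_j\}\le L_\pi(\beta_{j+1},C)+\zeta_j.\qquad\ldots\ (2.10)$$

*Step 2.* Define
$$r_j=1_C\prod_{i<j}(1-\varepsilon1_{D_i}),\qquad f_j=\beta_jr_j1_{D_j},\qquad P_j=\beta_j\|r_j\|^2.$$
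Then $f_j\in\mathcal F_j(D_j)$ and $r_j-r_{j+1}=(\varepsilon/\beta_j)f_j$. Furthermore,
$$P_{j+1}=\beta_j\big(q\|r_j1_{D_j}\|^2+q^{-1}\|r_j1_{D_j^c}\|^2\big)=P_j-\frac{\varepsilon}{\beta_j}\|f_j\|^2+\frac{\varepsilon\beta_j}{q}\|r_j1_{D_j^c}\|^2.$$
Since $0\le r_j\le1_C$, it follows that
$$\frac{\varepsilon}{\beta_j}\|f_j\|^2\le P_j-P_{j+1}+\frac{\varepsilon}{\beta_j}\,\beta_{j+1}^2V\{C\setminus D_j\}.$$
Combining this with $W(f_j)\le\chi_j(D_j)+\frac12\|f_j\|^2$ and (2.10), we obtain
$$W(r_j)-W(r_{j+1})\le\tfrac12(P_j-P_{j+1})+\frac{\varepsilon}{\beta_j}\big(L_\pi(\beta_{j+1},C)+\zeta_j\big).\qquad\ldots\ (2.11)$$

Sum (2.11) over $j<J$. We have $P_0\le a^{1/2}$. Because $\beta_Jr_J\in\mathcal F_J(C)$, we also have $W(r_J)-\frac12P_J\le\chi_J(C)/\beta_J$. Finally, $L_\pi$ is non-decreasing and
$$\frac{\varepsilon}{\beta_j}=\frac1q\int_{\beta_{j+1}}^{\beta_{j+2}}\frac{d\beta}{\beta^2}.$$
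Hence
$$W\{C\}-q^{-1}\gamma_\pi(C)\le\tfrac12a^{1/2}+a^{1/2}\sum_{j<J}\varepsilon q^j\zeta_j+\beta_J^{-1}\max_D\chi_J(D).$$
The right side does not depend on $C$. Take the maximum over $C$, take expectations, and let $J\to\infty$. Since $\sum_j\varepsilon q^j(j+1)^2\le2\varepsilon^{-2}$, relation (2.9) gives (2.3).

*Step 3.* Now let $C$ be random with law $\pi$, independent of $W$. For $\beta>0$ consider the observation
$$\xi_\beta\{A\}=\beta V\{A\cap C\}+W\{A\},$$
where $A$ runs through the finite algebra generated by $\mathcal C$. This is a finite-dimensional Gaussian channel. Let $I(\beta)$ be the mutual information between $C$ and $\xi_\beta$, and let
$$e(\beta)=E\|1_C-E(1_C\mid\xi_\beta)\|^2.$$
The identity of Guo, Shamai and Verdú (2005) states that $I(\beta)=\int_0^\beta s\,e(s)\,ds$. Consequently
$$\int_0^\infty I(\beta)\frac{d\beta}{\beta^2}=\int_0^\infty e(\beta)\,d\beta.\qquad\ldots\ (2.12)$$

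Writing out the likelihood ratios, we find
$$I(\beta)=-E\log\sum_D\pi(D)\exp\Big(\beta W\{D\setminus C\}-\beta W\{C\setminus D\}-\tfrac12\beta^2V\{C\triangle D\}\Big).$$
Given $C$ and the noise on $C$, the factor $\exp(\beta W\{D\setminus C\}-\frac12\beta^2V\{D\setminus C\})$ has mean one. By Jensen's inequality,
$$I(\beta)\ge-E\log\sum_D\pi(D)\exp\Big(-\beta W\{C\setminus D\}-\tfrac12\beta^2V\{C\setminus D\}\Big).$$
The last exponent equals
$$-\tfrac12q\beta^2V\{C\setminus D\}+\varepsilon^{-1}\Big(-\varepsilon\beta W\{C\setminus D\}-\tfrac12\varepsilon^2\beta^2V\{C\setminus D\}\Big).$$
Apply (2.8) conditionally on $C$, with $\theta=\varepsilon\beta$ and with both fixed sets equal to $C$. This gives
$$I(\beta)\ge EL_\pi(q^{1/2}\beta,C)-Kv\varepsilon^{-1}\log(2+\beta^2a).$$
Integrate against $\beta^{-2}d\beta$ over $\beta>a^{-1/2}$, and use $L_\pi(q^{1/2}\beta,C)\le\beta^2a/2$ for the remaining $\beta$. By (2.12),
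$$q^{1/2}E\gamma_\pi(C)\le\int_0^\infty e(\beta)\,d\beta+Kv\varepsilon^{-1}a^{1/2}.\qquad\ldots\ (2.13)$$

*Step 4.* Let $\hat C_\beta$ maximize $\xi_\beta\{D\}$ over $D\in\mathcal C$, ties being broken in a fixed order. It also attains the maximum in
$$\Phi(\beta)=\max_{D\in\mathcal C}\big(W\{D\}-\beta V\{C\setminus D\}\big).$$
The function $\Phi$ is piecewise linear, with slope $-V\{C\setminus\hat C_\beta\}$ except at finitely many points. Moreover $\Phi(0)=\max_DW\{D\}$ and $\Phi(\beta)\ge W\{C\}$. Since $EW\{C\}=0$,
$$\int_0^\infty EV\{C\setminus\hat C_\beta\}\,d\beta\le G(\mathcal C).\qquad\ldots\ (2.14)$$

*Step 5.* We show that a slightly stronger signal suffices to locate the part of $C$ inside $\hat C_\beta$. Put $\theta=\varepsilon^{1/2}\beta$ and take a second observation $\xi'\{A\}=\theta V\{A\cap C\}+W'\{A\}$, where $W'$ is an independent copy of $W$. The statistic $(\beta\xi_\beta+\theta\xi')/(\beta^2+\theta^2)^{1/2}$ is sufficient for $C$. Thus the least mean square error attainable from the two observations is $e((1+\varepsilon)^{1/2}\beta)$.

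Let $S=C\cap\hat C_\beta$. Let $\hat S$ maximize $\xi'\{A\}-\frac12\theta V\{A\}$ over the sets $A=D\cap\hat C_\beta$, $D\in\mathcal C$, and put $g=\frac12\theta(1_{\hat S}-1_S)$. Comparing the values at $\hat S$ and $S$ gives $\|g\|^2\le W'(g)$, that is,
$$\tfrac18\theta^2V\{\hat S\triangle S\}=\tfrac12\|g\|^2\le W'(g)-\tfrac12\|g\|^2.$$
The expectation of the right side is bounded by (2.8), applied conditionally on $C$ and $W$. We also have $V\{\hat S\triangle S\}\le a$ and
$$\|1_C-1_{\hat S}\|^2=V\{C\setminus\hat C_\beta\}+V\{\hat S\triangle S\}.$$
Therefore
$$e((1+\varepsilon)^{1/2}\beta)\le EV\{C\setminus\hat C_\beta\}+\min\big(a,\,Kv\theta^{-2}\log(2+\theta^2a)\big).$$
Integration and (2.14) yield
$$\int_0^\infty e(\beta)\,d\beta\le(1+\varepsilon)^{1/2}\big(G(\mathcal C)+Kv\varepsilon^{-1/2}a^{1/2}\big).$$
As $(q/(1+\varepsilon))^{1/2}\ge q$, this and (2.13) prove (2.4).

*Step 6.* In (2.3) let $\pi$ be the law of the set at which $W$ is largest, and evaluate at that set. This gives $G(\mathcal C)\le q^{-1}\Gamma(\mathcal C)+Kv\varepsilon^{-2}a^{1/2}$. Replacing $\varepsilon$ by $\varepsilon/2$ and combining with (2.4), we obtain (2.5). Q.E.D.

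*Remark 2.1 :* Every $\pi$ gives both an upper and a lower bound for $G(\mathcal C)$, and the two agree to first order when $\gamma_\pi$ is constant. This happens for uniform $\pi$ on any finite class that is permuted transitively by $V$-preserving maps. For $m$ disjoint sets of measure $a$, $L_\pi$ is within $\log2$ of $\min(\beta^2a/2,\log m)$, and one recovers $(2a\log m)^{1/2}$. For the unions of one set from each of two disjoint such families, of sizes $m_1,m_2$ and with sets of measure $a/2$, one obtains $(a\log m_1)^{1/2}+(a\log m_2)^{1/2}$. This is not a function of the number of sets.

*Remark 2.2 :* The VC hypothesis cannot be dropped. Take $m$ pairs of points of unit mass, and let $\mathcal C$ consist of the $2^m$ sets containing one point of each pair. Then $a=m$ and $G(\mathcal C)<0.57m$, since the expected maximum of two independent standard normal variables is $0.564\ldots$. For uniform $\pi$, integration by parts gives
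$$\gamma_\pi(C)=m\int_0^\infty\frac{d\beta}{1+e^{\beta^2/2}}\ge\frac m2\int_0^\infty e^{-\beta^2/2}d\beta>0.62m.$$

## 3. Strong convergence

From now on $K$ may depend on $v$, but never on the distribution. Let $(X,Y),(X_1,Y_1),\ldots$ be i.i.d. and put
$$M\{C\}=EY1_C(X),\qquad V\{C\}=EY^21_C(X),$$
$$U_n^*\{C\}=n^{-1/2}\sum_{i=1}^n\big(Y_i1_C(X_i)-M\{C\}\big).$$

**Assumption 3.1 :** We have $|Y|\le1$ and $\emptyset\in\mathcal C$.

The second requirement is harmless, and the joint law of $(X,Y)$ is otherwise arbitrary. Let $\mathcal C(a)=\{C\in\mathcal C:V\{C\}\le a\}$. Write $G(a)$ and $\Gamma(a)$ for the quantities (2.2) belonging to this class, and define
$$S_n(a)=\sup_{C\in\mathcal C(a)}|U_n^*\{C\}|,\qquad\delta_n(a)=(\log n)^{2/3}(na)^{-1/6}.$$
For $a\ge(\log n)/n$ we have $\delta_n(a)\le(\log n)^{1/2}$ and $n^{-1/2}\log n\le a^{1/2}\delta_n(a)$.

Three standard facts will be used; see Giné and Nickl (2016, Chapters 2 and 3). First, by Dudley's bound,
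$$E\sup_{V\{C\triangle D\}\le a}\big(W\{C\}-W\{D\}\big)\le K(a\log(e/a))^{1/2},\qquad0<a\le1.\qquad\ldots\ (3.1)$$
Next, consider a family of functions $f(x,y)=\pm y(1_C(x)-1_D(x))$, with $C,D\in\mathcal C$ and $Ef^2\le a$. Write $\Sigma_m(f)=\sum_{i\le m}(f(X_i,Y_i)-Ef)$. For $n\ge3$, $m\le n$ and $1/n\le a\le1$, the moment bound for VC classes gives
$$E\sup_f|\Sigma_m(f)|\le K\big((ma\log n)^{1/2}+\log n\big).\qquad\ldots\ (3.2)$$
Finally, with $s=ma+E\sup_f|\Sigma_m(f)|$, Talagrand's concentration inequality gives
$$P\Big(\big|\sup_f\Sigma_m(f)-E\sup_f\Sigma_m(f)\big|>K((sx)^{1/2}+x)\Big)\le2e^{-x},\qquad x>0.\qquad\ldots\ (3.3)$$

**Lemma 3.1 :** *Under Assumption 3.1, for $n\ge3$ and $(\log n)/n\le a\le1$,*
$$\Big|E\sup_{C\in\mathcal C(a)}U_n^*\{C\}-G(a)\Big|\le Ka^{1/2}(1+\delta_n(a)).\qquad\ldots\ (3.4)$$

*Proof :* Choose $\mathcal N\subset\mathcal C(a)$, with $\log\#\mathcal N\le K\log n$, such that each member of $\mathcal C(a)$ differs from some member of $\mathcal N$ by a set of $V$-measure at most $1/n$. By (3.1) and (3.2), restriction to $\mathcal N$ changes either expectation by at most $Kn^{-1/2}\log n$.

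We use Lindeberg's method for a smoothed maximum, as in Chatterjee (2005). Let
$$\Psi(z)=\theta^{-1}\log\sum_{C\in\mathcal N}e^{\theta z_C},\qquad\theta=(n^{1/2}a^{-1}\log n)^{1/3}\le n^{1/2}.$$
Then $0\le\Psi(z)-\max_Cz_C\le K\theta^{-1}\log n$. Let $p_C(z)$ be the probabilities proportional to $e^{\theta z_C}$. The third derivative of $t\mapsto\Psi(z+th)$ is $\theta^2$ times the third central moment of $h$ under $p(z+th)$. For $0\le t\le1$ its modulus is therefore at most
$$8\theta^2\exp\big(2\theta\max_C|h_C|\big)\sum_Cp_C(z)|h_C|^3.\qquad\ldots\ (3.5)$$

Let $r\ge n$, and let $\eta,\eta',\eta''$ be independent copies of the vector $(Y1_C(X)-M\{C\})_{C\in\mathcal N}$. We pass from $U_r^*$ to $U_{2r}^*$ by replacing the $r$ summands $r^{-1/2}\eta$, one at a time, by $(2r)^{-1/2}(\eta'+\eta'')$. The two kinds of summand have the same means and covariances. Both satisfy $|h_C|\le3r^{-1/2}$ and $E|h_C|^3\le3ar^{-3/2}$. Since $h$ is independent of the sum $z$ of the other terms, Taylor's formula and (3.5) give
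$$|E\Psi(U_r^*)-E\Psi(U_{2r}^*)|\le K\theta^2ar^{-1/2}.$$

Sum over $r=n,2n,4n,\ldots$. The central limit theorem and uniform integrability show that $|E\Psi(U_n^*)-E\Psi(B)|\le K\theta^2an^{-1/2}$, where $B$ is centred Gaussian with covariances $V\{C\cap D\}-M\{C\}M\{D\}$. On $\mathcal N$ the process $W$ has the law of $B+ZM$, with $Z$ an independent standard normal variable, and $|M\{C\}|\le a^{1/2}$. It remains to note that
$$\theta^{-1}\log n=\theta^2an^{-1/2}=a^{1/2}\delta_n(a).$$
Q.E.D.

**Theorem 3.1 :** *Strong convergence. Let Assumption 3.1 hold and let $0<\varepsilon\le\frac12$. Almost surely, for all sufficiently large $n$ and all $a\in[(\log n)/n,1]$,*
$$|S_n(a)-\Gamma(a)|\le\varepsilon\,\Gamma(a)+Ka^{1/2}\big((\log\log n)^{1/2}+\delta_n(a)\big).\qquad\ldots\ (3.6)$$

*Proof :* By (2.5) it suffices to show that, eventually and for all these $a$,
$$|S_n(a)-G(a)|\le Ka^{1/2}\big((\log\log n)^{1/2}+\delta_n(a)\big).\qquad\ldots\ (3.7)$$

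*Step 1.* Fix $a$ and a large $n$. Apply (3.3) and (3.4) to $Y$ and to $-Y$, with $x=10\log\log n$. We have $x\le na$, and $s\le Kna$ by (3.2). Hence (3.7) fails with probability at most $4(\log n)^{-10}$. By passage to the limit, the same holds for the one-sided limits of the monotone functions $S_n$ and $G$.

*Step 2.* Cover the range of $a$ by $K\log n$ intervals $[\alpha,\alpha']$ with $\alpha'\le2\alpha$. On such an interval $G\le K(\alpha\log n)^{1/2}$, by (3.1). We can thus subdivide it by $K(\log n)^{1/2}$ points $a_i$ in such a way that $G(a_{i+1}-)-G(a_i+)\le\alpha^{1/2}$. Apply Step 1 at $a_i-$, $a_i$ and $a_i+$, and use monotonicity. This shows that (3.7) holds for all $a$ simultaneously, except with probability $K(\log n)^{-8}$. The latter bound is summable along $n_k=\lceil\exp(k^{1/2})\rceil$.

*Step 3.* For general $n$ let $n'$ be the first $n_k\ge n$, so that $n'-n\le Kn/\log n$. Apply (3.2) and (3.3) to the observations numbered $n+1,\ldots,n'$, with $x=4\log n$ and dyadic values of $a$. By the Borel–Cantelli lemma, eventually and for all $a$ in the range,
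$$\big|S_n(a)-(n'/n)^{1/2}S_{n'}(a)\big|\le K(a^{1/2}+n^{-1/2}\log n).$$
Step 2 gives (3.7) at $n'$, and in particular $S_{n'}(a)\le K(a\log n)^{1/2}$. Since $(n'/n)^{1/2}-1\le K/\log n$, relation (3.7) follows at $n$. Q.E.D.

For $0<b\le1$ define
$$T_n(b)=\sup_{C\in\mathcal C}\frac{|U_n^*\{C\}|}{(V\{C\}\vee b)^{1/2}},\qquad\Lambda_V(b)=\sup_{b\le a\le1}\frac{\Gamma(a)}{a^{1/2}}.\qquad\ldots\ (3.8)$$

**Corollary 3.1 :** *Let Assumption 3.1 hold, and let $0<b_n\le1$ with $nb_n/\log n\to\infty$. Then*
$$T_n(b_n)=\Lambda_V(b_n)+o((\log n)^{1/2}),\quad a.s.\qquad\ldots\ (3.9)$$
*If $nb_n\ge(\log n)^4$ and $\Lambda_V^2(b_n)/\log\log n\to\infty$, then $T_n(b_n)/\Lambda_V(b_n)\to1$ a.s.*

*Proof :* We have $T_n(b)=\sup_{b\le a\le1}a^{-1/2}S_n(a)$. Moreover $\Lambda_V(b_n)\le K(\log n)^{1/2}$, by (2.5) and (3.1). Now apply (3.6). In the first case $\delta_n(b_n)=o((\log n)^{1/2})$, and in the second $\delta_n(b_n)\le1$. Q.E.D.

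## 4. The least favourable distribution

Let $\varphi(m,k)$ be the largest number of subsets with at most $k$ elements that $\mathcal C$ can cut out of a set of at most $m$ points. Define
$$\rho=\sup_k\ \limsup_{m\to\infty}\frac{\log\varphi(m,k)}{\log m}.\qquad\ldots\ (4.1)$$
The classical VC inequality counts all the subsets that are cut out. It turns out that only those of bounded size matter. By Sauer's lemma $\rho\le v$.

**Theorem 4.1 :** *Let $\emptyset\in\mathcal C$. With $V$ ranging over all measures of total mass at most one,*
$$\limsup_{a\downarrow0}\ \sup_V\ \frac{\Gamma(a)}{(2a\log(1/a))^{1/2}}=\rho^{1/2}.\qquad\ldots\ (4.2)$$

*Proof : Step 1.* For the upper bound we use a form of the shallow packing lemma of Dutta, Ezra and Ghosh (2016). Make $V$ a probability measure by adding a point that lies in no member of $\mathcal C$. Fix $0<\delta<1$, and let $\mathcal N\subset\mathcal C(a)$ be maximal subject to $V\{C\triangle D\}>\delta a$ for distinct members. Draw $m=\lceil8v/(\delta a)\rceil$ independent points from $V$.

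By Haussler, Littlestone and Warmuth (1994), there is a rule which, from the sample and the trace of $C\in\mathcal N$ on it, produces a set $\tilde C$ with $EV\{C\triangle\tilde C\}\le v/(m+1)$. Hence $V\{C\triangle\tilde C\}\le\delta a/2$ with probability at least $\frac34$. With probability at least $\frac34$ the trace has at most $k=32v/\delta+4$ points. For some sample, at least half of the members of $\mathcal N$ have both properties, and these members have distinct traces. Therefore $\#\mathcal N\le2\varphi(m,k)$.

By (3.1),
$$G(a)\le(2a\log\#\mathcal N)^{1/2}+K\big(\delta a\log(e/(\delta a))\big)^{1/2}.$$
Let $a\downarrow0$ and then $\delta\downarrow0$, and use (2.5).

*Step 2.* For the lower bound let $0<\rho'<\rho$. There is an $l\ge1$ such that, for arbitrarily large $m$, the class cuts at least $m^{\rho'}$ subsets of size $l$ out of some set of at most $m$ points. A random colouring shows that the points can be given $l$ colours so that $N\ge l^{-l}m^{\rho'}$ of these subsets contain one point of each colour. Regard these as sequences $(x_1,\ldots,x_l)$.

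Under the uniform law on the $N$ sequences, put $t_i=\lceil-\log P(x_i\mid x_1,\ldots,x_{i-1})\rceil$. For each sequence, $t=\sum_it_i$ lies between $\log N$ and $\log N+l$. The most frequent vector $(t_1,\ldots,t_l)$ is shared by a subfamily $\mathcal G$ with
$$\#\mathcal G\ge e^{t-l}(t+2)^{-l}.$$
Within $\mathcal G$ there are at most $e^{t_i}$ possibilities for $x_i$, given its predecessors.

Put $a=1/m$, and let $V$ give mass $at_i/t$ to every point of colour $i$. Represent each member of $\mathcal G$ by a set in $\mathcal C$, which then has measure $a$, and let $\pi$ be uniform on these sets. Fix one of them, say $C$. For $J\subset\{1,\ldots,l\}$ write $t_J=\sum_{i\in J}t_i$. At most $e^{t_J}$ members $D$ differ from $C$ in exactly the colours $J$, and for these $V\{C\setminus D\}=at_J/t$. Thus
$$e^{-L_\pi(\beta,C)}\le\frac1{\#\mathcal G}\sum_J\exp\Big(t_J\Big(1-\frac{\beta^2a}{2t}\Big)\Big)\le\exp\big(c-\min(t,\beta^2a/2)\big),$$
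where $c=l\log(2e(t+2))$. Integrating over $\beta>a^{-1/2}$ gives
$$\gamma_\pi(C)\ge(2at)^{1/2}-(c+\tfrac12)a^{1/2}.$$
Since $t\ge\rho'\log(1/a)-l\log l$, the lower bound follows. Q.E.D.

**Corollary 4.1 :** *Under Assumption 3.1, if $0<b_n\le1$ and $nb_n/\log n\to\infty$, then*
$$\limsup_{n\to\infty}\ \sup_{C\in\mathcal C}\frac{|U_n^*\{C\}|}{((V\{C\}\vee b_n)\log n)^{1/2}}\le(2\rho)^{1/2},\quad a.s.\qquad\ldots\ (4.3)$$
*In $(0,1]^d$ we have $\rho=\lfloor d/2\rfloor$ for the lower orthants and $\rho=d$ for the rectangles. For these two classes, if in addition $b_n=n^{-1+o(1)}$, equality holds in (4.3) for some distribution with $Y\equiv1$.*

*Proof :* Inequality (4.3) follows from (3.9) and (4.2).

The values of $\rho$ are known in discrete geometry; compare Kaplan, Rubin, Sharir and Verbin (2008) and Pach and Tardos (2013). We recall the argument. In each coordinate of a finite point set, replace the $j$-th smallest value by $(d+1)^j$. For corners $t$ with such coordinates, the condition $x\le t$ becomes $\sum_ix_i/t_i<d+\frac12$. For fixed $k$, half-spaces cut $O(m^{\lfloor d/2\rfloor})$ subsets of size at most $k$ out of $m$ points (Clarkson and Shor, 1989). The map $x\mapsto(x,-x)$ turns rectangles into orthants in dimension $2d$. This proves the upper bounds for $\rho$.

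For the lower bounds take groups of $m$ points as follows, all unspecified coordinates being zero.

- For orthants and $i\le\lfloor d/2\rfloor$, the $j$-th point of group $i$ has $x_{2i-1}=j$ and $x_{2i}=m+1-j$.
- For rectangles, $d\ge2$ and $i\le d$, it has $x_i=j$ and $x_{i+1}=j-m-1$, with indices read modulo $d$. For $d=1$ take any $m$ points.

In both cases every choice of one point from each group is cut out, and the configuration can be rescaled into any cube.

To obtain equality, assume $\rho\ge1$, the case $\rho=0$ being trivial. Put $w_1=\frac14$. Given $w_k$, choose $n_k>n_{k-1}$ so large that $a_k=b_{n_k}\le w_k^k$, and put $w_{k+1}=a_k/(2k)$. In the cube $(2^{-k-1},2^{-k})^d$ place the above configuration, with $m_k=\lfloor w_k/a_k\rfloor$ points per group, each of mass $a_k/\rho$. Put the remaining mass at $(1,\ldots,1)$.

The sets which select one point per group in the $k$-th cube can be taken to have measure at most $(1+1/k)a_k$. The expected maximum of $W$ over them is $\rho$ times the expected maximum of $m_k$ independent centred normal variables with variance $a_k/\rho$. This is $(1+o(1))(2\rho a_k\log m_k)^{1/2}$, and $\log m_k\sim\log n_k$. By (2.5) and (3.9), the bound in (4.3) is attained along $n_k$. Q.E.D.

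## 5. Estimation of the regression function

Let $F$ be the law of $X$, let $m(x)=E(Y\mid X=x)$, and let $N_n(C)$ be the number of $i\le n$ with $X_i\in C$. Any window estimator with windows from $\mathcal C$, whether or not these are chosen from the data, averages the $Y_i$ over some $C\in\mathcal C$. Its random part is $N_n^{-1}(C)\sum_{i\le n}(Y_i-m(X_i))1_C(X_i)$. For all windows with at least $k_n$ observations, this is bounded in modulus by $R_nN_n^{-1/2}(C)$, where
$$R_n=\sup_{C\in\mathcal C}\frac{\big|\sum_{i\le n}(Y_i-m(X_i))1_C(X_i)\big|}{(N_n(C)\vee k_n)^{1/2}}.\qquad\ldots\ (5.1)$$
Upper bounds of order $(\log n)^{1/2}$ for quantities of this kind underlie the analysis of adaptive local averaging; see Wager and Walther (2015) and Bettinger, Portier and Saumard (2025). We obtain the leading term for every design.

**Theorem 5.1 :** *Let $Y$ be bounded, with $\operatorname{var}(Y\mid X)=\sigma^2>0$ a.s., and let $F$ be arbitrary. If $k_n\le n$ and $k_n/\log n\to\infty$, then*
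$$R_n=\sigma\Lambda_F(k_n/n)+o((\log n)^{1/2}),\quad a.s.\qquad\ldots\ (5.2)$$
*In particular, $\limsup_nR_n/(\log n)^{1/2}\le\sigma(2\rho)^{1/2}$ a.s. For rectangles in dimension $d$ and $k_n=n^{o(1)}$, the bound $\sigma(2d)^{1/2}$ is attained for some $F$.*

*Proof :* We may assume that $\emptyset\in\mathcal C$ and, after scaling, that $|Y-m(X)|\le1$. Put $b_n=k_n/n$. Corollary 4.1 with unit jumps shows that, almost surely and uniformly in $C$,
$$|N_n(C)-nF\{C\}|=O\big(((nF\{C\}\vee k_n)\log n)^{1/2}\big)=o(nF\{C\}\vee k_n).$$
Hence the denominator in (5.1) may be replaced by $(n(F\{C\}\vee b_n))^{1/2}$, at the cost of a factor $1+o(1)$.

For the jumps $Y_i-m(X_i)$ we have $M=0$ and $V=\sigma^2F$, so that $R_n=(1+o(1))\,\sigma T_n(\sigma^2b_n)$. A change of variable in (2.1) gives $\Lambda_V(\sigma^2b_n)=\Lambda_F(b_n)$. Thus (5.2) follows from (3.9). The remaining assertions follow from (3.9) and Corollary 4.1, both applied with unit jumps. Q.E.D.
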